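# On the Worst-Case Cost of Row Scaling in the Randomized Sampling Kaczmarz Method

Claude

*Autonomous unpublished manuscript*

The randomized sampling Kaczmarz algorithm of Sun, Gu, and Tang draws $k$ of the $m$ equations of a consistent system $Ax=b$ and projects onto the one with the largest unnormalized residual. We determine how far its convergence bound can be made independent of the row norms. Let $\lambda$ be the smallest positive squared singular value of the row-normalized matrix, so that uniform selection needs $\Theta(m/\lambda)$ iterations to halve the root-mean-square error from the worst start. For $k=2$, $O(m^2/\lambda)$ iterations suffice under every row scaling, and this is sharp. For $k\ge3$, no bound in terms of $m$ and $\lambda$ exists. If each row of $AA^*$ has at most $d$ nonzeros, such a bound exists exactly when $m\ge(k-2)d+2$. For $d\ge38$ and $m\ge64k^2d$, the worst slowdown relative to uniform selection is $(\Theta(kd))^{k-1}$. Consequently, the recommended size $k=\lfloor\log_2m\rfloor$ needs $m^{\log_2\log_2m+O(1)}$ iterations on certain badly scaled sparse systems that are well conditioned after normalization, while $k=1$ and $k=2$ need $O(m)$.

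## 1. Introduction

Consider a consistent linear system

$$Ax=b,\tag{1}$$

where $A\in\mathbb C^{m\times n}$ has nonzero rows $A^{(1)},\dots,A^{(m)}$ and rank at least two. The Kaczmarz method [1] approaches the least-norm solution $x_*=A^\dagger b$ through the projections

$$x_{t+1}=x_t+\frac{b^{(j_t)}-A^{(j_t)}x_t}{\|A^{(j_t)}\|_2^2}\,(A^{(j_t)})^*.\tag{2}$$

The row $j_t$ may be chosen at random [2] or with the help of the whole residual [3]. Sun, Gu, and Tang [4] studied an intermediate rule, the randomized sampling Kaczmarz (RSK) algorithm, which takes the largest residual in a uniform sample of $k$ rows. The same rule had appeared as the sampling Kaczmarz–Motzkin method of De Loera, Haddock, and Needell [5]. On experimental grounds, [4] recommends $k=\lfloor\log_2m\rfloor$, and its Theorem 1 states that

$$\mathbb E\|x_t-x_*\|_2^2\le\left(1-\frac{\lambda_{\min}(A^*A)}{m^2\max_j\|A^{(j)}\|_2^2}\right)^t\|x_0-x_*\|_2^2,\tag{3}$$

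where $\lambda_{\min}$ is the smallest positive eigenvalue.

Let $U$ be the matrix $A$ with its rows normalized, let $\lambda=\lambda_{\min}(U^*U)$, and let $\Delta$ be the ratio of the largest row norm of $A$ to the smallest. The projections (2) depend only on the hyperplanes. The selection in [4] also depends on the row norms, because all residuals are divided by the same number $\|A\|_F$. We ask how much of the dependence on row norms in (3) can be removed.

The usual comparison of a maximum with a mean [5, 6] replaces $m^2$ by $m$ in (3). In terms of $\lambda$ and $\Delta$, this gives the factor $1-\lambda/(m\Delta^2)$. Haddock and Ma [7] allow unequal row norms in a finer analysis, but for uniform samples their bound also carries a factor $\Delta^{-2}$ [7, Remark 1]. For $k=1$, the factor $1-\lambda/m$ holds under every scaling [6]. The sensitivity of the norm-weighted rule of [2] to scaling was pointed out in [8]. For RSK with $k\ge2$, we know of no earlier bound that is independent of the scaling.

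Our analysis rests on the equations that are already satisfied. Bai and Wu [3] used the fact that the last working row has zero residual. Nutini et al. [6] and Yaniv et al. [9] tracked such rows through the orthogonality graph in order to avoid sampling them. In RSK these rows are useful, since a row of very small norm is still selected when its $k-1$ competitors all have zero residual. We show that, in the worst case, this mechanism determines the running time.

Table 1 lists the results. In particular, $m^2$ turns out to be the correct order for $k=2$ once $A$ is replaced by $U$ in (3).

Table 1: Worst-case number of RSK iterations needed to halve the root-mean-square error, divided by $m/\lambda$. Here $d$ bounds the number of nonzeros in a row of $AA^*$.

| Matrices, under arbitrary scaling | Sample size | Worst case |
|---|---|---|
| All | $k=2$ | $\Theta(m)$ |
| All | $k\ge3$ | Unbounded |
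| Sparsity $d$ | $k\ge2$ | Bounded if and only if $m\ge(k-2)d+2$ |
| Sparsity $d\ge38$, with $m\ge64k^2d$ | $k\ge2$ | $(\Theta(kd))^{k-1}$ |

Section 2 recalls the algorithm and fixes notation. Section 3 treats general matrices, including those with a bounded ratio $\Delta$. Section 4 treats sparse matrices and the choice of $k$, and Section 5 concludes.

## 2. The RSK Algorithm

Algorithm 1 is the method of [4], with ties broken by the smallest index. Throughout, $x_0$ lies in the column space $R(A^*)$, and $\mathbb E_t$ denotes expectation conditional on the first $t$ iterations.

> **Require:** $A$, $b$, $k$, $l$, and $x_0$. **Ensure:** $x_l$.
>
> (1) **for** $t=0,1,\dots,l-1$ **do**
>
> (2) Draw a uniformly random $k$-element subset $V_t$ of $\{1,\dots,m\}$
>
> (3) Let $j_t$ maximize $|b^{(i)}-A^{(i)}x_t|$ over $i\in V_t$
>
> (4) Compute $x_{t+1}$ from formula (2)
>
> (5) **end for**

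Algorithm 1: The RSK algorithm [4, 5].

Put $e_t=x_t-x_*\in R(A^*)$, $r_t=Ue_t$, and $u_i=(U^{(i)})^*$. Thus $|r_t^{(i)}|$ is the distance from $x_t$ to the $i$th hyperplane. We call row $i$ *solved* if $r_t^{(i)}=0$. We have

$$e_{t+1}=e_t-r_t^{(j_t)}u_{j_t},\qquad \|e_{t+1}\|_2^2=\|e_t\|_2^2-|r_t^{(j_t)}|^2,\qquad \|r_t\|_2^2\ge\lambda\|e_t\|_2^2.\tag{4}$$

Define

$$T_k(A)=\min\left\{t:\ \mathbb E\|e_t\|_2^2\le\tfrac14\|e_0\|_2^2\ \text{ for all }e_0\in R(A^*)\right\}.$$

Every such $e_0$ arises from $x_0=0$ and $b=-Ae_0$, so our lower bounds apply to the zero initial vector.

**Lemma 1.** *Let $v$ and $e_0$ be unit vectors. If $\mathbb E|U^{(j_t)}v|^2\le\beta$ for all $t<T$, then*

$$(\mathbb E\|e_T\|_2^2)^{1/2}\ge|v^*e_0|-\sqrt{T\beta}.$$

*Proof.* By (4), $\sum_t|r_t^{(j_t)}|^2\le1$. The Cauchy–Schwarz inequality therefore gives $|v^*(e_T-e_0)|^2\le\sum_{t<T}|U^{(j_t)}v|^2$. Take expectations and apply the triangle inequality in $L^2$. □

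For $k=1$, take $v=e_0$ to be an eigenvector for $\lambda$. Lemma 1 and (4) give $m/(4\lambda)\le T_1(A)\le3m/\lambda$. Hence $\lambda T_k(A)/m$ measures the slowdown relative to uniform selection, up to absolute constants.

## 3. Convergence Analysis for General Matrices

*3.1. The Worst Scaling of Given Hyperplanes.* Let $2\le k\le m$. For a vector $e$, let $\delta_1(e)\le\dots\le\delta_m(e)$ be the numbers $|U^{(i)}e|$ in increasing order. Define

$$F_k(e)=\binom mk^{-1}\sum_{i=2}^m\binom{m-i+1}{k-1}\delta_i(e)^2,$$

$$\mu_k=\min\{F_k(e):\ e\in R(A^*),\ \|e\|_2=1,\ \delta_1(e)=0\}.$$

Thus $F_k(e)$ is the expected *smallest* squared distance in the sample, when one fixed row attaining $\delta_1(e)$ is disregarded. The number $\mu_k$ depends only on $U$.

**Theorem 1.** *For every $A$ and $t\ge1$, the RSK iterates satisfy*

$$\mathbb E\|e_t\|_2^2\le(1-\mu_k)^{t-1}\|e_0\|_2^2.\tag{5}$$

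*If no two rows are parallel or orthogonal, then*

$$\frac1{4\mu_k}\le\sup_DT_k(DU)\le\frac4{\mu_k},\tag{6}$$

*where $D$ ranges over the positive diagonal matrices and $1/0=\infty$.*

*Proof.* For $t\ge1$, row $j_{t-1}$ is solved. It can be selected again only if all sampled rows are solved. In every case,

$$|r_t^{(j_t)}|\ge\min\{|r_t^{(i)}|:\ i\in V_t\setminus\{j_{t-1}\}\}.$$

Hence $\mathbb E_t|r_t^{(j_t)}|^2\ge F_k(e_t)\ge\mu_k\|e_t\|_2^2$. This proves (5) and, since $\mu_k\le1$, the upper bound in (6).

For the lower bound, let $v$ attain $\mu_k$, and number the rows so that $|U^{(i)}v|=\delta_i(v)$. Consider the rule

$$j_0=\min V_0,\qquad j_t=\min(V_t\setminus\{j_{t-1}\})\quad(t\ge1).\tag{7}$$

For $l\ge2$, the conditional probability that $j_t\ge l$ is at most $\binom{m-l+2}{k}/\binom mk$. This is the probability that $\min(V_t\setminus\{1\})\ge l$. Since $\delta_i(v)$ is nondecreasing in $i$, rule (7) satisfies $\mathbb E|U^{(j_t)}v|^2\le F_k(v)=\mu_k$.

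Fix an integer $T\ge1$ with $T\mu_k<1/4$; if there is none, the bound is trivial. We find a scaling under which RSK follows (7) for $T$ steps.

Write $P_j=I-u_ju_j^*$. If $i\ne j$, then $P_ju_i\ne0$, because the rows are not parallel. Moreover, $P_j$ cannot annihilate a nonzero vector orthogonal to some $u_l$, because that would force $u_j\perp u_l$. It follows that $P_{j_0}\cdots P_{j_{t-1}}u_i\ne0$ for every index sequence and every $i\ne j_{t-1}$. Thus each of the finitely many functionals

$$e\mapsto U^{(i)}P_{j_{t-1}}\cdots P_{j_0}e,\qquad 0\le t<T,\quad i\ne j_{t-1},$$

is nonzero on $R(A^*)$. For $t=0$, all $i$ are included.

Choose a unit vector $e_0\in R(A^*)$ outside their kernels and so close to $v$ that $|v^*e_0|-\sqrt{T\mu_k}>1/2$. Let $\theta>0$ be the least modulus of these functionals at $e_0$, and give row $i$ the norm $(\theta/2)^i$. At each time $t<T$, every row other than $j_{t-1}$ is at a distance in $[\theta,1]$. Therefore RSK follows (7), and Lemma 1 gives $T_k(DU)>T$. □

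**Corollary 1.** *(i) For $k=2$, every $A$, and $t\ge1$,*

$$\mathbb E\|e_t\|_2^2\le\left(1-\frac{2\lambda}{m(m-1)}\right)^{t-1}\|e_0\|_2^2.\tag{8}$$

*(ii) If no two rows are parallel or orthogonal, then $\sup_DT_k(DU)$ is finite if and only if deleting any $k-2$ rows preserves the rank.*

*Proof.* Every weight in $F_2$ is at least $1/\binom m2$, which gives (i). For (ii), note that $F_k(e)=0$ exactly when $m-k+2$ rows annihilate $e$. □

In particular, for $k\ge3$, almost every square or fat system can be made arbitrarily slow by scaling its rows.

*3.2. Sharpness of the Factor $m^2$.* Two unknowns suffice to show that (8) cannot be improved.

*Example 1.* Let $1\le h\le m/2$ be an integer and let $0<\alpha\le1/4$. Take points $\zeta_1,\dots,\zeta_{m-h}$ in the closed unit disc such that no value occurs more than $h$ times and distinct values are at least $\eta$ apart. Suppose that $\Delta\alpha\eta\ge2$. Let $A$ have $h$ *light* rows $(1,0)$ and the *heavy* rows

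$$\Delta\,\frac{(-\alpha\zeta_j,\ 1)}{\sqrt{1+\alpha^2|\zeta_j|^2}},\qquad j=1,\dots,m-h.$$

For $e_0=(1,\alpha\zeta_1)^T$ and all $t$, we claim that

$$\lambda\ge h(1-\alpha),\qquad \mathbb E\|e_t\|_2^2\ge\big[(1-p)(1-4\alpha^2)\big]^t\|e_0\|_2^2,\qquad p=\binom{2h}k\Big/\binom mk.\tag{9}$$

A light row and a normalized heavy row have an inner product of modulus at most $\alpha$. Summing over $h$ disjoint pairs gives the bound on $\lambda$.

Until a light row is selected, the error has the form $y(1,\alpha\zeta_j)^T$ with $y\ne0$. Every heavy row with $\zeta_i\ne\zeta_j$ then has absolute residual greater than $|y|$, the absolute residual of a light row. So a light row can be selected only if the sample lies in a set of at most $2h$ rows, an event of probability at most $p$. A step on a heavy row has length at most $2\alpha|y|$, and it retains at least a fraction $1-4\alpha^2$ of the squared error. This proves (9).

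Now let $m\ge3$, $h=1$, $\Delta\ge4m$, and $\alpha=m/\Delta$, with the $\zeta_j$ equally spaced in $[-1,1]$. For $k=2$ we have $p=2/(m(m-1))$. Letting $\Delta\to\infty$ shows that the constant $2$ in (8) is optimal for every $m\ge3$, even for real matrices. The order $m^2$ is already reached at $\Delta=4m^2$. For $k\ge3$ we have $p=0$, so $T_k(A)\to\infty$ as $\Delta\to\infty$, although $\lambda\ge3/4$.

*3.3. Bounded Ratio of Row Norms.* For small samples, the loss $\Delta^2$ mentioned in Section 1 can be reduced.

**Theorem 2.** *Let $2\le k\le m$ and $\Delta\ge1$.*

*(i) Every $A$ with row-norm ratio $\Delta$ satisfies*

$$\mathbb E\|e_t\|_2^2\le\left(1-\frac{\lambda}{m\Gamma}\right)^t\|e_0\|_2^2,\qquad \Gamma=4\Delta^{2(k-1)/k}+\frac{4(k-1)}m\Delta^2.$$

*(ii) If $m\ge2\Delta^{2/(k+1)}$, some $A\in\mathbb C^{m\times2}$ with row-norm ratio $\Delta$ satisfies*

$$T_k(A)\ge\frac{1}{800}\,\Delta^{2(k-1)/(k+1)}\,\frac m\lambda.$$

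*Proof.* (i) Put $G=\mathbb E_t|r_t^{(j_t)}|^2$ and $q=\Delta^{-2/k}$. By (4), it suffices to show that $\|r_t\|_2^2\le m\Gamma G$. The selected distance is at least $1/\Delta$ times each sampled distance, so $\|r_t\|_2^2\le m\Delta^2G$. This settles the cases $q>1/4$ and $k-1>m/4$.

Otherwise, let $l=\lceil qm\rceil+k-2\le m/2$. Call *low* the $l$ rows that currently rank last under the selection rule. Each other row is selected with probability at least $\binom l{k-1}/\binom mk\ge(k/m)q^{k-1}$. With probability at least $1/2$ the selected row is not low, and then its distance is at least $1/\Delta$ times that of every low row. Summing over the two kinds of rows,

$$\|r_t\|_2^2\le\frac mkq^{1-k}G+2l\Delta^2G\le m\Gamma G.$$

(ii) Now put $q=\Delta^{-2/(k+1)}$. We must obtain $\lambda T_k(A)/m\ge q^{1-k}/800$. If $q^k>1/256$, divide the rows as evenly as possible between $(1,0)$ and $(0,\Delta)$, and use $\lambda\ge m/3$ and $T_k(A)\ge1$.

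Otherwise, apply Example 1 with $h=\lfloor qm/2\rfloor\ge qm/4$. Take the $\zeta_j$ from a square grid with $\lceil2/\sqrt q\rceil^2$ points spanning the unit square centered at the origin. We may take $\eta=\sqrt q/2$ and $\alpha=4/(\Delta\sqrt q)=4q^{k/2}\le1/4$. Since $p\le q^k$, (9) gives $\mathbb E\|e_t\|_2^2\ge(1-65q^kt)\|e_0\|_2^2$. Hence $T_k(A)\ge3/(260q^k)$, while $\lambda/m\ge3q/16$. □

*Remark 1.* For fixed $k$, the two exponents in Theorem 2 differ, and we do not determine the optimal one. For $k=\lfloor\log_2m\rfloor$, $\Delta\le m^a$ with $a$ fixed, and $m$ large, part (ii) gives a slowdown of at least $2^{-4a}\Delta^2/800$. Thus, at the recommended sample size, the full loss $\Delta^2$ occurs up to a constant.

## 4. Convergence Analysis for Sparse Matrices

When many rows are orthogonal, many equations can be solved at the same time. For $2\le k\le m$ and $1\le d\le m$, define

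$$W(m,k,d)=\sup\frac{\lambda\,T_k(A)}m,$$

where the supremum is over all $A$ with $m$ rows such that each row of $AA^*$ has at most $d$ nonzeros. The row norms are unrestricted.

Our examples use the following construction. Take a graph with degrees less than $d$ and adjacency matrix $M$, and put $\varepsilon=1/(10d)$. Its *graph matrix* has one row per vertex. Each edge contributes a column with entries $\sqrt\varepsilon$ and $-\sqrt\varepsilon$ at its endpoints. Each vertex $i$ contributes a column with the single entry $\sqrt{1-\varepsilon\deg i}$. The rows are unit vectors with Gram matrix $I-\varepsilon M$, whose eigenvalues lie in $[0.9,1.1]$. A step on row $j$ sets $r^{(j)}$ to zero and adds $\varepsilon$ times its old value to $r^{(i)}$ for each neighbor $i$.

*4.1. The Threshold for the Sample Size.*

**Theorem 3.** *$W(m,k,d)$ is finite if and only if $m\ge(k-2)d+2$.*

*Proof.* Suppose that $m\ge(k-2)d+2$, and let $z$ be the current number of solved rows. If $z\le k-2$, at least $m-zd\ge k-z$ rows are orthogonal to all solved rows, and these rows are unsolved. A sample consisting of the solved rows and $k-z$ of these rows increases $z$. If $z\ge k-1$ and the error is nonzero, a sample consisting of $k-1$ solved rows and a farthest row removes at least a fraction $\lambda/m$ of the squared error. From any start, such a reduction therefore occurs within $k$ steps with probability at least $\binom mk^{-k}$. Iterating gives $W(m,k,d)\le3k\binom mk^k$.

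Suppose now that $m\le(k-2)d+1$, and fix $T$. Take the graph matrix of at most $k-2$ disjoint cliques of size at most $d$ covering $\{1,\dots,m-1\}$, together with the isolated vertex $m$. Scale row $m$ to the norm $\varepsilon^T/(2\sqrt m)$. Start from $r_0^{(m)}=1$ and $r_0^{(i)}=1/\sqrt m$ for $i<m$, so that $\|e_0\|_2^2\le2/0.9$.

At each time $t\le T$, every clique has at most one solved row, and its other rows satisfy $r_t^{(i)}\ge\varepsilon^t/\sqrt m$. Indeed, while this holds, every sample contains an unsolved clique row. Such a row is selected, and the property passes to time $t+1$. Hence row $m$ is not selected in the first $T$ steps, and $\|e_T\|_2^2\ge1>\|e_0\|_2^2/4$. Since $\lambda\ge0.9$ and $T$ is arbitrary, $W(m,k,d)=\infty$. □

*4.2. An Upper Bound.*

**Theorem 4.** *If $m\ge64k(k-2)d$, then $W(m,k,d)\le3(64kd)^{k-1}$.*

*Proof.* Put $\gamma=kd/m$ and $\tau=\lceil1/(16\gamma)\rceil$, and let $Z_t$ be the number of solved rows at time $t$. We first show that

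$$\Pr(Z_t<\tau/2)\le1/16\qquad(t\ge\tau).\tag{10}$$

Start with an empty set $Y$ at time $t-\tau$. At each step, remove from $Y$ all rows that are not orthogonal to the working row, and then insert the working row. All rows of $Y$ are solved. Any given row is selected with conditional probability at most $k/m$, so a step removes at most $\gamma|Y|$ rows in expectation. At time $t$, therefore,

$$\mathbb E(\tau-|Y|)\le\gamma\tau(\tau-1)/2.$$

Markov's inequality and $\gamma(\tau-1)<1/16$ give (10).

An unsolved row is selected whenever it is sampled with $k-1$ solved rows. If $Z_t\ge\tau/2\ge m/(32kd)$, then $Z_t-k+2\ge m/(64kd)$. In that case, each unsolved row is selected with probability at least

$$\binom{Z_t}{k-1}\Big/\binom mk\ \ge\ \frac km(64kd)^{-(k-1)}=:\pi.$$

Let $\|e_0\|_2=1$ and $\varphi_t=\mathbb E\|e_t\|_2^2$. Since $\|e_t\|_2\le1$, (4) and (10) give

$$\varphi_t-\varphi_{t+1}\ge\pi\lambda\,(\varphi_t-1/16)\qquad(t\ge\tau).$$

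The right side exceeds $3\pi\lambda/16$ as long as $\varphi_t>1/4$. Thus $T_k(A)\le\tau+\lceil4/(\pi\lambda)\rceil$. Finally, $\lambda\le d$ by Gershgorin's theorem, so

$$\frac{\lambda T_k(A)}m\le\frac1{16k}+2+\frac4k(64kd)^{k-1}\le3(64kd)^{k-1}.\qquad\square$$

*4.3. A Matching Lower Bound.* With disjoint cliques, a fraction $1/d$ of the rows can be solved at once. To reach the fraction $1/(kd)$ that appears in Theorem 4, we arrange the cliques in a tree, so that heavier cliques keep disturbing the lighter ones. A pair of almost parallel hyperplanes at the root keeps the residuals from dying out.

**Theorem 5.** *Let $k\ge2$, $d\ge38$, $m\ge kd$, and $c=10^{-6}$. There is a real matrix $A$ with $m$ rows and at most $d$ nonzeros in each row of $AA^*$ such that the positive eigenvalues of $U^*U$ lie in $[0.9,2]$ and*

$$T_k(A)\ge m\,(ckd)^{k-1}.$$

*Its row norms satisfy $\ln\Delta\le Ckd(\ln d)(\ln m)^3$, where $C$ is an absolute constant.*

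*Proof.* Let $T=\lfloor m(ckd)^{k-1}\rfloor$. If $T=0$, the identity matrix will do. Otherwise, put

$$s=\lfloor d/19\rfloor,\qquad \alpha^2=\frac1{8(T+m)},\qquad N=\lceil5s\ln(8mT)\rceil,$$

with $\alpha>0$. Note that $s\ge2$ and $s\ge d/29$.

*Step 1: the matrix.* Divide $m-3$ vertices into groups $K_1,\dots,K_L$. Each group has size $s$, except that the last has a size between $s$ and $2s-1$. For $j\ge1$, the *parent* of $j$ is $p(j)=\lfloor j/16\rfloor$.

Make each group a clique. For $j\ge16$, join every vertex of $K_j$ to every vertex of $K_{p(j)}$. Add one more vertex, joined to all groups with $1\le j\le15$. Take the graph matrix, and call the row $v^T$ of the added vertex the *light row*. With a new coordinate vector $w$, append the two unit rows

$$\big(\alpha v\pm\sqrt{1-\alpha^2}\,w\big)^T,$$

which form the group $K_0$. This defines $U$.

Each row of $UU^*$ has at most $19s\le d$ nonzeros. The two appended rows contribute $2\alpha^2vv^T+2(1-\alpha^2)ww^T$ to $U^*U$, so its positive eigenvalues lie in $[0.9,2]$.

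The *level* $\ell(j)$ of $K_j$ is the number of binary digits of $j$, with $\ell(0)=0$. Put $\Lambda=\ell(L)$, and give the light row the level $\Lambda+1$. Set

$$\rho=\alpha^2\varepsilon^{(N+1)(\Lambda+1)}.$$

To obtain $A$, give each row of level $\ell$ the norm $(\rho/2)^\ell$. Then $\Delta=(2/\rho)^{\Lambda+1}$. Since $T\le m^k$, we have $N=O(kd\ln m)$, and the stated bound on $\ln\Delta$ follows.

Choose $e_0$ in the row space of the graph matrix such that $v^Te_0=1$ and $r_0^{(i)}=\alpha$ on $K_1,\dots,K_L$. Then $r_0^{(i)}=\alpha$ on $K_0$ as well, and

$$\|e_0\|_2^2\le(1+m\alpha^2)/0.9\le5/4.\tag{11}$$

*Step 2: the size of the residuals.* Apart from the light row, distinct rows have nonpositive inner products. Until the light row is selected, the entries $r_t^{(i)}$ of these rows therefore stay nonnegative, and a step on one of them does not decrease the others.

Put $y_t=v^Te_t$. The two entries of $r_t$ on $K_0$ sum to $2\alpha y_t$. Hence a step in $K_0$ multiplies $y_t$ by at least $1-2\alpha^2$. A step in another group does not decrease it. So, until the light row is selected,

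$$y_t\ge(1-2\alpha^2)^T\ge3/4\qquad(t\le T).\tag{12}$$

To track the rows whose residual may be very small, we keep at most one *flag* in each group, and a counter $n_j$ for each $j\ge1$. Initially there are no flags and all counters are zero. When an unflagged row of $K_j$ is selected, we do the following:

- The flag of $K_j$ is placed on, or moved to, that row.
- If $j\ge1$, the counter $n_j$ increases by one.
- Each child group of $K_j$ loses its flag and has its counter reset to zero.

Selecting a flagged row changes no flag or counter. Let $\mathcal G_t$ be the event that, in the first $t$ steps, the light row has not been selected and no counter has exceeded $N$.

We claim that on $\mathcal G_t$, with $t\le T$, every unflagged row $i$ of a group satisfies

$$r_t^{(i)}\ge\alpha\quad(i\in K_0),\qquad r_t^{(i)}\ge\alpha^2\varepsilon^{(N+1)\ell(j)+n_j}\quad(i\in K_j,\ j\ge1).\tag{13}$$

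This holds at $t=0$, and only steps on unflagged rows need to be checked.

After such a step in $K_0$, the other row of $K_0$ has the entry $2\alpha y_{t+1}\ge\alpha$. Every row of a child group gains at least $\alpha^2\varepsilon$, which suffices.

A step on an unflagged row of $K_j$, $j\ge1$, adds at least $\alpha^2\varepsilon^{(N+1)\ell(j)+n_j+1}$ to all other rows of $K_j$ and to all rows of its children. This suffices for $K_j$, whose counter increases. It also suffices for the children, since $n_j\le N$ and their levels exceed $\ell(j)$. This proves (13).

Thus the unflagged rows of the groups are at distance at least $\rho$, whereas all distances are less than $2$ by (11). By the choice of norms, we obtain the following priority property on $\mathcal G_t$:

$$\text{an unflagged row of a group is preferred to every row of a larger level.}\tag{14}$$

*Step 3: selection probabilities.* Condition on a history in $\mathcal G_t$, with $t<T$. For $j\ge1$, we give an upper bound $a_j$ on the probability of selecting a row of $K_j$, and a lower bound $\beta_{p(j)}$ on the probability of selecting an unflagged row of its parent group.

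For $j\le15$, take $a_j=2sk/m$. An unflagged row of $K_0$ is selected if it is sampled without the other row of $K_0$, so we may take $\beta_0=k/(2m)$.

Let $j\ge16$ and $p=p(j)$. At most $2ps\le js/8$ rows have level at most $\ell(p)$. The groups of level less than $\ell(j)$ contain at least $(j/2-1)(s-1)$ unflagged rows, hence at least $g_j=\lceil(j-2)s/4\rceil$. By (14), we may take

$$\beta_p=(s-1)\frac{\binom{m-2ps}{k-1}}{\binom mk},\qquad a_j=(2s-1)\frac{\binom{m-g_j}{k-1}}{\binom mk}.$$

Here $\beta_p>0$, $2s-1\le3(s-1)$, and $g_j-2ps\ge(j-4)s/8$. It follows that

$$a_j\le\frac{h_j}{16}\,\beta_{p(j)},\qquad h_j:=48\exp\left(-\frac{(k-1)(j-4)s}{8m}\right)\qquad(j\ge16).\tag{15}$$

In particular, $a_j\le4s\beta_{p(j)}$ for all $j\ge1$.

*Step 4: the counters rarely overflow.* Fix $j\ge1$ and a starting time $t_0<T$. Consider a process that starts at $1$, is multiplied by $1+1/(4s)$ whenever an unflagged row of $K_j$ is selected, and is set to zero when an unflagged row of $K_{p(j)}$ is selected. Stop it at time $T$ or when $\mathcal G_t$ first fails. It is a nonnegative supermartingale, because $a_j/(4s)\le\beta_{p(j)}$.

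If the first failure is a counter overflow, one of these at most $mT$ processes reaches $(1+1/(4s))^{N+1}$. The probability of this is at most

$$mT\left(1+\frac1{4s}\right)^{-N}\le mTe^{-N/(5s)}\le\frac18.\tag{16}$$

*Step 5: few groups hold flags.* Put $h_j=1$ for $0\le j\le15$. For $J\subseteq\{0,\dots,L\}$, let $f_t(J)$ be the probability that $\mathcal G_t$ holds and every $K_j$ with $j\in J$ holds a flag at time $t$. We claim that

$$f_t(J)\le\prod_{j\in J}h_j\qquad(t\le T).\tag{17}$$

Removing indices from $J$ cannot decrease $f_t(J)$, so it suffices to treat nonempty $J\subseteq\{16,\dots,L\}$. We use induction on $t$, starting from $f_0(J)=0$.

Suppose that all groups indexed by $J$ hold flags at time $t+1$. Either all of them held flags at time $t$ and no unflagged row of a parent was selected, or one of them has just been selected and the others already held flags. Hence

$$f_{t+1}(J)\le\Big(1-\sum_{p\in p(J)}\beta_p\Big)f_t(J)+\sum_{j\in J}a_jf_t(J\setminus\{j\}).$$

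The first coefficient is nonnegative, since the $\beta_p$ are lower bounds for the probabilities of disjoint events. Each parent has at most $16$ children, so (15) gives

$$\sum_{j\in J}\frac{a_j}{h_j}\le\sum_{p\in p(J)}\beta_p.$$

Substituting the induction hypothesis proves (17).

Summing the geometric series in (15), and using $m\ge ks$, we obtain

$$H:=\sum_{j=0}^Lh_j\le16+\frac{384m}{(k-1)s}\le\frac{784m}{ks}.$$

*Step 6: the light row is rarely selected.* On $\mathcal G_t$, property (14) allows the light row to be selected only if the other $k-1$ sampled rows are flagged. Since a group holds at most one flag, the probability that $\mathcal G_t$ holds and this happens is at most

$$\frac{\sum_{|J|=k-1}f_t(J)}{\binom mk}\le\frac{H^{k-1}}{(k-1)!\binom mk}\le\frac km\left(\frac{2H}m\right)^{k-1}\le\frac1m\left(\frac{10^5}{kd}\right)^{k-1}.$$

Here we used $m-k+1\ge m/2$, $k\le2^{k-1}$, and $s\ge d/29$. The sum over $t<T$ is at most $10^{-(k-1)}<1/4$. Together with (16), this gives $\Pr(\mathcal G_T)\ge5/8$. By (11) and (12),

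$$\mathbb E\|e_T\|_2^2\ge\frac58\cdot\frac9{16}>\frac5{16}\ge\frac14\|e_0\|_2^2.$$

Therefore $T_k(A)\ge T+1$. □

*4.4. Consequences for the Choice of $k$.*

**Corollary 2.** *If $k\ge2$, $d\ge38$, and $m\ge64k^2d$, then*

$$0.9\,(ckd)^{k-1}\le W(m,k,d)\le3\,(64kd)^{k-1}.$$

*In particular, fix $d\ge38$, let $k=\lfloor\log_2m\rfloor$, and let $m\to\infty$. The matrices of Theorem 5 satisfy $\ln\Delta=O(\ln^4m)$ and*

$$T_1(A)=O(m),\qquad T_2(A)=O(m),\qquad T_k(A)=m^{\log_2\log_2m+O(1)}.$$

*Proof.* The first statement combines Theorems 4 and 5. For these matrices, $0.9\le\lambda\le2$. The bound on $T_1$ follows from Section 2, and the bound on $T_2$ from Theorem 4. Finally, Theorems 4 and 5 give $\log_2T_k(A)=(k-1)\log_2k+O(\log m)$. □

*Remark 2.* We have not optimized $c$, and the last statement is asymptotic. It does not contradict the experiments in [4], whose sample size was tuned on random matrices. The slowdown is caused entirely by the scaling. If each sampled residual is divided by its own row norm, as in the maximum-distance rule of [6], then the algorithm is RSK applied to $U$, and $T_k(U)\le3m/\lambda$ for every $k$.

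## 5. Conclusion

We have determined when the convergence bound for RSK can be freed from the row norms. On general matrices this is possible only for $k\le2$, and for $k=2$ the optimal factor is $1-2\lambda/(m(m-1))$. With at most $d$ nonzeros per row of $AA^*$, it is possible exactly when $m\ge(k-2)d+2$. For $d\ge38$ and $m\ge64k^2d$, the worst slowdown at fixed accuracy is $(\Theta(kd))^{k-1}$, which is superpolynomial for a logarithmic sample. Large samples should therefore be used with normalized residuals. The optimal power of $\Delta$ for fixed $k$ remains open between the two exponents of Theorem 2.

## References

[1] S. Kaczmarz, "Angenäherte Auflösung von Systemen linearer Gleichungen," *Bulletin International de l'Académie Polonaise des Sciences et des Lettres A*, vol. 35, pp. 355–357, 1937.

[2] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *Journal of Fourier Analysis and Applications*, vol. 15, no. 2, pp. 262–278, 2009.

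[3] Z.-Z. Bai and W.-T. Wu, "On greedy randomized Kaczmarz method for solving large sparse linear systems," *SIAM Journal on Scientific Computing*, vol. 40, no. 1, pp. A592–A606, 2018.

[4] M.-L. Sun, C.-Q. Gu, and P.-F. Tang, "On randomized sampling Kaczmarz method with application in compressed sensing," *Mathematical Problems in Engineering*, vol. 2020, Article ID 7464212, 2020.

[5] J. A. De Loera, J. Haddock, and D. Needell, "A sampling Kaczmarz–Motzkin algorithm for linear feasibility," *SIAM Journal on Scientific Computing*, vol. 39, no. 5, pp. S66–S87, 2017.

[6] J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke, and A. Virani, "Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph," arXiv:1612.07838, 2016.

[7] J. Haddock and A. Ma, "Greed works: an improved analysis of sampling Kaczmarz–Motzkin," *SIAM Journal on Mathematics of Data Science*, vol. 3, no. 1, pp. 342–368, 2021; arXiv:1912.03544.

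[8] Y. Censor, G. T. Herman, and M. Jiang, "A note on the behavior of the randomized Kaczmarz algorithm of Strohmer and Vershynin," *Journal of Fourier Analysis and Applications*, vol. 15, no. 4, pp. 431–436, 2009.

[9] Y. Yaniv, J. D. Moorman, W. Swartworth, T. Tu, D. Landis, and D. Needell, "Selectable set randomized Kaczmarz," arXiv:2110.04703, 2021.
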